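# Targeted Minimum Loss-based Estimation without a Higher-order Remainder

Claude

*Autonomous unpublished manuscript*

**Abstract.** The second-order targeted minimum loss-based estimator (TMLE) of a counterfactual mean is known to be efficient under two requirements. A kernel must approximate the second-order gradient well enough, and a third-order remainder involving the covariate density must be negligible. In this article we remove the second requirement and prove a converse for the first. We construct a TMLE whose weights follow a martingale equation in artificial time. It accepts arbitrary kernels, covariate spaces and covariate distributions, and its efficiency requires no condition on any remainder of order three or more. We then let the nuisance functions range over balls in two general function spaces, with the covariate distribution unrestricted. Efficient estimation is possible whenever the two balls admit approximate second-order gradients. If the spaces have type 2 and the propensity space is an algebra, this condition is also necessary. For functions that are Lipschitz in two arbitrary totally bounded metrics, we obtain an explicit necessary and sufficient condition. It shows that the separate complexities of the two classes do not determine whether efficiency is attainable.

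## 1 Introduction

### 1.1 Motivation

First-order estimators of a counterfactual mean are efficient when the errors in the propensity score and the outcome regression have a product of order $o(n^{-1/2})$. Carone, Díaz and van der Laan [2014] relaxed this requirement by adding an approximate second-order gradient to the TMLE of van der Laan and Rubin [2006]. Their main result is their Theorem 2, specialized to the counterfactual mean in their Theorem 3. It asks that the approximate gradient have negligible variance and negligible representation error, and that a third-order remainder be negligible too.

Two questions follow. Is the third-order condition intrinsic to the problem, or does it come from the use of a Taylor expansion? When no approximate second-order gradient exists, could some entirely different estimator still be efficient? We answer both for general nuisance classes.

### 1.2 Brief review of the relevant literature

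Higher-order estimation in this problem originates with Robins et al. [2008, 2017]. For Hölder exponents $\alpha,\beta$ in dimension $d$, they obtained efficiency when $\alpha+\beta>d/2$ and the covariate density has some smoothness. Robins et al. [2009] proved the corresponding lower bound. The closest earlier work is that of Liu et al. [2017], who removed the smoothness of the density. They use projection kernels and U-statistics of growing order, and they require a basis with bounded leverage and a well-conditioned Gram matrix.

Within the TMLE framework, the approach of Carone et al. [2014] was developed by Díaz et al. [2016] and van der Laan et al. [2021]. These estimators retain a higher-order remainder; see the review of Wang and van der Laan [2026]. Other improvements on the first-order condition use double cross-fitting [Newey and Robins, 2018, McClean et al., 2024], minimax balancing [Hirshberg and Wager, 2021], or additional structure for black-box learners [Bonvini et al., 2024, Gu et al., 2026]. We know of no earlier necessary and sufficient condition for general pairs of nuisance classes.

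Several of our tools have antecedents.

- Passing the weight of a censored unit to the remaining units is due to Efron [1967], and with covariates to Malani [1995].
- The martingale form of inverse weights appears in Robins and Rotnitzky [1992].
- Our duality argument is an analogue of that of Donoho and Nussbaum [1990] for quadratic functionals of a Gaussian sequence.
- We compare two mixtures, as do Robins et al. [2009], but by means of the Gaussian interpolation formula of Price [1958].
- The product of two smoothers in the proof of Theorem 3 is borrowed from double cross-fitting.

### 1.3 Contributions and outline of this article

Section 2 explains the main idea, and Section 3 constructs the estimator. In Section 4 we prove efficiency without a higher-order remainder (Theorem 1) and compare the result with Theorem 3 of Carone et al. [2014]. In Section 5 we characterize when efficiency is attainable (Theorem 2) and make the criterion explicit for Lipschitz classes (Theorem 3). Section 6 lists the limitations. All proofs are in the Appendix.

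## 2 Overview of the approach

### 2.1 Second-order TMLE of a counterfactual mean

We observe $n$ independent copies of $O=(W,A,Y)\sim P_0$. The covariate $W$ lies in an arbitrary measurable space $\mathcal W$, the treatment $A$ is binary, and $Y\in[0,1]$. Write $g(w)=P(A=1\mid W=w)$ and $Q(w)=E_P(Y\mid A=1,W=w)$, with subscript $0$ under $P_0$. The target is $\psi_0=\Psi(P_0)$, where $\Psi(P)=E_PQ(W)$. Its nonparametric canonical gradient is
$$D^*(P)(O)=\frac{A}{g(W)}\{Y-Q(W)\}+Q(W)-\Psi(P).$$
We call $\psi_n$ *efficient* if $\psi_n-\psi_0=P_nD^*(P_0)+o_P(n^{-1/2})$, where $P_n$ is the empirical measure.

Theorem 3 of Carone et al. [2014] concerns $W\in\mathbb R^d$ with compact support. It assumes that $g_0$ and the covariate density $q_0$ have $\alpha$ continuous derivatives. It requires consistent estimators $g_n,Q_n,q_n$ of bounded sectional variation, with $g_n$ and $q_n$ bounded away from zero, and a bandwidth $\nu_n$ with $n\nu_n^{2d}\to\infty$. Efficiency follows if the second-order remainder is negligible (their condition 5a). It also follows if (their condition 5b)
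$$\nu_n^{\alpha}\|Q_n-Q_0\|_2=o_P(n^{-1/2}),\qquad P_0\Big[\Big(1-\frac{q_0g_0}{q_ng_n}\Big)\frac{g_n-g_0}{g_n}(Q_n-Q_0)\Big]=o_P(n^{-1/2}).\tag{2.1}$$

For functions, $\|\cdot\|_r$ is the $L^r(P_0)$ norm. For vectors, $\|\cdot\|$ is the Euclidean norm. For matrices, $\|\cdot\|_F$ is the Frobenius norm.

### 2.2 Replacing the expansion by a martingale

Assume $g_0\ge\delta>0$. Let $g_n:\mathcal W\to[\delta,1]$ and $Q_n:\mathcal W\to[0,1]$ be initial estimators computed from independent data. The constants $g_n\equiv1$ and $Q_n\equiv1/2$ are allowed. Let $\mathcal X_n$ be the $\sigma$-field generated by the initial estimators and $W_1,\dots,W_n$.

We reveal the treatments gradually. Give each untreated unit an independent uniform departure time $T_i\in(0,1)$, and set $T_i=\infty$ for treated units. Given $\mathcal X_n$, the time $T_i$ has hazard $\lambda_t(g_0(W_i))$, where
$$\lambda_t(g)=\frac{1-g}{1-t(1-g)}\le\frac1\delta,\qquad 0\le t\le1 .$$
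We identify a function of $W$ with the vector of its values at the sample points. Put
$$N_i(t)=1\{T_i\le t\},\qquad Z_i(t)=N_i(t)-\int_0^t1\{T_i\ge s\}\lambda_s(g_0(W_i))\,ds .$$
Given $\mathcal X_n$, the $Z_i$ are independent martingales. The two error vectors are
$$h_t=\lambda_t(g_0)-\lambda_t(g_n),\qquad f=Q_0-Q_n-P_n(Q_0-Q_n).$$

Start with unit weights $\omega(0)=\mathbf 1$ and let them evolve by
$$d\omega(t)=-M\,\{dN(t)-\lambda_t(g_n)\,dt\}.\tag{2.2}$$
Here $M$ is a predictable matrix with diagonal $\omega(t-)$, whose rows and columns vanish for departed units. A departing unit thus loses all its weight, and the off-diagonal entries transfer weight to the others. It follows that
$$f^\top\{\omega(1)-\mathbf 1\}=-\int_0^1f^\top Mh_t\,dt-\int_0^1f^\top M\,dZ(t).\tag{2.3}$$
This identity is exact, and its drift is bilinear in the two errors. It remains to choose $M$ so that the drift is a representation error and the weights stay stable.

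## 3 Construction of the estimator

### 3.1 From kernels to transfer matrices

For each nonempty $J\subseteq\{1,\dots,n\}$, choose an $\mathcal X_n$-measurable *kernel matrix* $K_J$ that vanishes outside $J\times J$ and satisfies
$$\|K_J\|_F\le\varepsilon_n|J|^{1/2},\qquad \varepsilon_n\le1/12 .\tag{3.1}$$
One example is the hat matrix of least squares on the units in $J$ with at most $\varepsilon_n^2|J|$ regressors. Symmetry is not required. Let $\mathrm{Id}_J$ be the identity on the coordinates in $J$, and set $B_J=\mathrm{Id}_J-K_J$.

The matrix $B_J$ may have the wrong diagonal and some very large rows. Combining the matrices of several subsamples repairs both defects.

**Lemma 1.** *For each nonempty $I$ there are numbers $c_J\ge0$, indexed by the nonempty $J\subseteq I$, such that $M_I=\sum_Jc_JB_J$ satisfies*

1. *$M_I(i,i)=1$ for all $i\in I$;*
2. *$\sum_Jc_J\|K_J(i,\cdot)\|\le6\varepsilon_n$ for all $i\in I$;*
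3. *$\sum_Jc_J\{1+\log_2(|I|/|J|)\}^{-2}\le6$.*

We take the solution of least Euclidean norm, which is measurable, and set $M_\emptyset=0$. For a weight vector $\omega\ge0$, define
$$M(\omega)=2\int_0^\infty M_{I(s)}\,ds,\qquad I(s)=\{i:s<\omega_i\le2s\}.$$
Unit $i$ belongs to $I(s)$ on an interval of length $\omega_i/2$. Therefore
$$M(\omega)_{ii}=\omega_i,\qquad\Big\{\sum_{j\ne i}M(\omega)_{ij}^2\Big\}^{1/2}\le6\varepsilon_n\omega_i\le\omega_i/2,\tag{3.2}$$
and the rows and columns of units with zero weight vanish.

### 3.2 Weights and targeting step

Solve (2.2) with $M=M(\omega(t-))$. The map $\omega\mapsto M(\omega)$ is Lipschitz, because changing $\omega_i$ by $x$ changes $I(s)$ on a set of measure at most $3|x|/2$. Between departures, (2.2) is therefore a well-posed ordinary differential equation. By (3.2), each weight is positive until its unit departs and zero afterwards. For fixed $n$, all weights are bounded by a deterministic constant.

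Write $\omega_i=\omega_i(1)$. The targeting step fits an intercept under weighted squared-error loss:
$$e_n=\arg\min_e\sum_i\omega_i\{Y_i-Q_n(W_i)-e\}^2,\qquad Q_n^*=Q_n+e_n,\qquad\psi_n^*=P_nQ_n^* .$$
Set $e_n=0$ if no unit is treated. If all $K_J=0$, then $\omega_i=A_i/g_n(W_i)$ and $\psi_n^*$ is an ordinary first-order TMLE.

## 4 Inference without a higher-order remainder

### 4.1 Asymptotic linearity and efficiency

For a matrix $B$ and vectors $f,h$, write
$$\mathcal E(B;f,h)=|f^\top Bh|+\|Bh\|+\|B^\top f\| .$$

**Theorem 1.** *Suppose that $g_0\ge\delta$ and that*

1. *$\varepsilon_n\to0$;*
2. *$\max_J\sup_t|J|^{-1/2}\|B_Jh_t\|=O_P(1)$;*
3. *for some $\theta\in(0,1/2]$, $\ \max_J\sup_t(n/|J|)^{\theta}\,\mathcal E(B_J;f,h_t)=o_P(n^{1/2})$.*

*Then $\psi_n^*-\psi_0=P_nD^*(P_0)+o_P(n^{-1/2})$, so $\psi_n^*$ is efficient. The conclusion is uniform over any family of distributions on which the conditions hold uniformly with common $\delta$ and $\theta$.*

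These are subsample versions of the two conditions that Carone et al. [2014] place on an approximate second-order gradient. The norm $\|K_J\|_F$ governs the degenerate part of the second-order U-statistic, while $\|B_Jh_t\|$ and $\|B_J^\top f\|$ govern its linear parts. The term $f^\top B_Jh_t$ is the representation error. Their third-order condition, Donsker condition and density estimator have no counterpart here.

The theorem follows from a finite-sample bound that holds for every configuration of covariates.

**Lemma 2.** *Suppose that, for all $J$ and $t$,*
$$\|B_Jh_t\|\le L|J|^{1/2},\qquad \mathcal E(B_J;f,h_t)\le\eta\,n^{1/2}(|J|/n)^\theta .$$
*Then, with $C$ depending only on $(\delta,L,\theta)$,*
$$E\big[\{f^\top(\omega-\mathbf 1)\}^2\mid\mathcal X_n\big]\le C\eta^2n,\qquad E\Big[\sum_i\Big\{\omega_i-\frac{A_i}{g_0(W_i)}\Big\}^2\Bigm|\mathcal X_n\Big]\le C(\eta^2+\varepsilon_n^2)n .$$

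Independent initial estimators cost no efficiency. As in Zheng and van der Laan [2011], one splits the data into a fixed number of equal folds, trains outside each fold, and averages the resulting estimators.

### 4.2 Constructing confidence intervals

Suppose in addition that $\|Q_n-Q_0\|_2=o_P(1)$. By Lemma 2, the values $\omega_i\{Y_i-Q_n(W_i)\}+Q_n(W_i)-\psi_n^*$ approach $D^*(P_0)(O_i)$ in empirical mean square. Their mean square $\sigma_n^2$ is thus consistent for the efficiency bound. When that bound is positive, the Wald interval with standard error $\sigma_nn^{-1/2}$ is asymptotically valid.

### 4.3 Example: a smooth propensity score

Let $\mathcal W=[0,1]^d$. Let $V_k$ be spanned by the polynomials of degree less than $\lfloor(k/2)^{1/d}\rfloor$ in each coordinate, together with the functions $(1-g_n)^l$ for $1\le l\le k/2$. Take $\varepsilon_n=1/(12\log n)$. Let $K_J$ be the orthogonal projection in $\mathbb R^J$ onto the restriction of $V_k$, with $k=\lfloor\varepsilon_n^2|J|\rfloor$. Then (3.1) holds.

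**Corollary 1.** *Let $W$ have any distribution. Suppose that $g_0\ge\delta$ is $\alpha$-Hölder on $[0,1]^d$ for some $\alpha>0$, and that $\|Q_n-Q_0\|_2=o_P(1)$. Then $\psi_n^*$ is efficient if either*

*(a) $\|g_n-g_0\|_r\|Q_n-Q_0\|_2=o_P(n^{-1/2})$ for some $r>2$; or*

*(b) $(\log n)^2n^{-\alpha/d}\|Q_n-Q_0\|_2=o_P(n^{-1/2})$.*

Because $\nu_n^\alpha\gg n^{-\alpha/(2d)}$, the first half of (2.1) already implies (b). The exponent gained from the smoothness of $g_0$ is doubled, up to logarithms. The second half of (2.1) and all assumptions on the covariate density disappear. Condition (a) is a norm version of the first-order alternative 5a.

## 5 Necessity of approximate second-order gradients

### 5.1 A characterization of attainable efficiency

Let $\mathbb F$ and $\mathbb G$ be Banach spaces of bounded measurable functions on $\mathcal W$. We assume that each contains the constants, with $\|1\|=1$, and that each norm dominates the supremum norm. For measurability, each unit ball is assumed to have a countable subset that is dense for pointwise convergence.

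Fix $\Lambda\ge2$. Let $\mathcal M$ consist of all distributions with $Y\in[0,1]$, $g>0$,
$$\|Q\|_{\mathbb F}\le\Lambda\qquad\text{and}\qquad\sup_{0\le t\le1}\|\lambda_t(g)\|_{\mathbb G}\le\Lambda .$$
The law of $W$ is unrestricted. In Hölder, Lipschitz and Sobolev algebras, the last condition amounts to $g$ being bounded in norm and bounded away from zero.

We say that *efficiency is attainable* if some estimators $\psi_n$, possibly randomized, satisfy
$$\sup_{P\in\mathcal M}P\big\{n^{1/2}|\psi_n-\Psi(P)-P_nD^*(P)|>x\big\}\to0\qquad\text{for all }x>0 .$$
The quality of the best approximate second-order gradient on $m$ points is measured by
$$\kappa_m(s)=\sup_{w_1,\dots,w_m}\ \inf_{K\in\mathbb R^{m\times m}}\ m^{-1/2}\Big\{\|K\|_F+\sup_{\|f\|_{\mathbb F},\,\|h\|_{\mathbb G}\le s}\mathcal E(\mathrm{Id}-K;f,h)\Big\},$$
where $f$ and $h$ are evaluated at $w=(w_1,\dots,w_m)$.

The converse involves a geometric constant. Restrict either space to $w$, and give a vector $v$ the norm $\|v\|_w$ equal to the infimum of the norms of its extensions. Let $\tau_m\ge1$ be the least constant such that
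$$E\Big\|\sum_k\gamma_kv_k\Big\|_w^2\le\tau_m^2\sum_k\|v_k\|_w^2$$
for both spaces, all $w$ and all finite families $(v_k)$. The $\gamma_k$ are independent standard normal variables.

**Theorem 2.**

1. *If $\kappa_m(1)\to0$, efficiency is attainable. It is attained by $\psi_n^*$ with $g_n\equiv1$, $Q_n\equiv1/2$ and kernels that do not depend on $\Lambda$.*
2. *Suppose that $\mathbb G$ is an algebra, meaning that $\|vv'\|_{\mathbb G}\le c_0\|v\|_{\mathbb G}\|v'\|_{\mathbb G}$ for some $c_0$. If efficiency is attainable, then $\kappa_m(1/\tau_m)\to0$.*

*In particular, if $\mathbb G$ is an algebra and $\sup_m\tau_m<\infty$, then efficiency is attainable if and only if $\kappa_m(1)\to0$.*

Type 2 passes to quotients, so $\tau_m$ is bounded when both spaces have type 2. This includes Hilbert spaces and the Sobolev spaces $W^{s,p}([0,1]^d)$ with $2\le p<\infty$ and $sp>d$, which are algebras. In the setting of the last assertion, our TMLE is efficient whenever any estimator is.

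There is a simple sufficient condition. Suppose the two unit balls lie within uniform distances $d_k$ and $d_k'$ of some $k$-dimensional spaces. Projecting onto the sum of these spaces gives
$$\kappa_m(1)\le(2k/m)^{1/2}+m^{1/2}d_kd_k'+d_k+d_k' .$$
Take $k=\lceil\epsilon m\rceil$, let $m\to\infty$, and then let $\epsilon\to0$. Efficiency is thus attainable if $d_k,d_k'\to0$ and $d_kd_k'=o(k^{-1/2})$. No leverage or eigenvalue condition is needed. For Hölder balls this gives the familiar threshold $\alpha+\beta>d/2$.

Our converses rest on the next lemma. Fix points $w_1,\dots,w_m$ and vectors $a,b\in[-1/4,1/4]^m$. Under $P_{a,b}$, a label $X$ is uniform on $\{1,\dots,m\}$, $W=w_X$, the outcome $Y$ is binary and zero when $A=0$, and
$$P(A=1\mid X)=\tfrac12+a_X,\qquad P(Y=1\mid A=1,X)=\tfrac12+b_X .$$
Call $(a,b)$ *admissible* if, for each sign, the values $\frac12+a_j$ and $\frac12\pm b_j$ are taken at $w_j$ by a pair $(g,Q)$ allowed in $\mathcal M$. For random $(a,b)$, let $\bar P_\pm=E\,P^m_{a,\pm b}$ be the mixture laws of $m$ labelled observations.

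**Lemma 3.**

1. *Let $(\xi,\zeta)$ be a centered Gaussian vector in $\mathbb R^m\times\mathbb R^m$, and put $\Gamma=E\zeta\xi^\top$. Let $a_j=\phi_j(\xi_j)$ and $b_j=\chi_j(\zeta_j)$, where the $\phi_j$ and $\chi_j$ are odd, 1-Lipschitz, bounded by $1/4$, and smooth with bounded derivatives. Then $\mathrm{TV}(\bar P_+,\bar P_-)\le23\|\Gamma\|_F$.*
2. *Suppose that, along a sequence $m\to\infty$, we have $\mathrm{TV}(\bar P_+,\bar P_-)\le1/2$ and $\|a\|^2+\|b\|^2=o_P(m)$. Suppose also that, for some fixed $\eta>0$ and with probability at least $7/8$, the pair $(a,b)$ is admissible and $a^\top b\ge\eta\,m^{1/2}$. Then efficiency is not attainable.*

### 5.2 Example: Lipschitz classes in two arbitrary metrics

Let $d_g$ and $d_Q$ be measurable pseudometrics on $\mathcal W$, bounded by one, under each of which $\mathcal W$ is totally bounded. No relation between them is assumed. Let $\mathbb G$ and $\mathbb F$ be the corresponding Lipschitz spaces, normed by the larger of the supremum norm and the Lipschitz constant. Put $\pi_1=1$ and
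$$\pi_m=\sup_{w_1,\dots,w_m}\ \min_i\Big\{\min_{j\ne i}d_g(w_i,w_j)\cdot\min_{j\ne i}d_Q(w_i,w_j)\Big\}.$$
These spaces generally fail to have type 2, but there is still an exact criterion.

**Theorem 3.** *Efficiency is attainable if and only if $\pi_m=o(m^{-1/2})$. In that case $\kappa_m(1)\to0$, and the TMLE of Theorem 2 attains it.*

The criterion is a joint property of the two classes. For example, let $\mathcal W$ be two copies of $[0,1]$ at distance one from each other. Let $d_1$ equal $|w-w'|^{1/10}$ on the first copy and $|w-w'|^{1/2}$ on the second. Let $d_2$ exchange the two exponents.

If $(d_g,d_Q)=(d_1,d_2)$, then $\pi_m\asymp m^{-3/5}$ and efficiency is attainable. If $(d_g,d_Q)=(d_1,d_1)$, then $\pi_m\asymp m^{-1/5}$ and it is not. The two outcome classes differ only by a relabelling of $\mathcal W$. Hence no condition on the separate entropies or widths of the two classes can be both necessary and sufficient.

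## 6 Concluding remarks

For the counterfactual mean with an unrestricted covariate distribution, an approximate second-order gradient is all that efficiency requires. For the spaces covered by the last assertion of Theorem 2, and for those in Theorem 3, efficiency is impossible without one.

The results have several limitations.

- They concern the counterfactual mean, and not every parameter covered by the general template of Carone et al. [2014].
- Their alternative 5a is recovered only in the norm form of Corollary 1(a).
- For general algebras, the converse in Theorem 2 loses the factor $\tau_m$.
- The linear fluctuation keeps $\psi_n^*$ in $[0,1]$ when $Q_n$ is constant, but need not do so otherwise.
- Lemma 1 involves a linear system of exponential size, and we make no claim of computational efficiency.

## Appendix: proofs of theorems and lemmas

### Proof of Lemma 1

Write $\varepsilon=\varepsilon_n$ and $r_i(J)=\|K_J(i,\cdot)\|$. By (3.1) and Cauchy–Schwarz, $\sum_{i\in J}r_i(J)\le\varepsilon|J|$. Define the linear maps
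$$x_i(c)=\sum_Jc_JB_J(i,i),\qquad z_i(c)=\sum_Jc_Jr_i(J).$$
The set of $c\ge0$ satisfying property 3 is compact and convex. Suppose that none of its elements satisfies properties 1 and 2. Strict separation then gives $y\in\mathbb R^I$ and $p\in[0,\infty)^I$ such that, on this whole set,
$$\sum_iy_i\{x_i(c)-1\}+\sum_ip_i\{z_i(c)-6\varepsilon\}>0.\tag{A.1}$$

Let $q_i=|y_i|+p_i$, and let $\bar q>0$ be its average over $I$. Partition $\{i:y_i<0\}$ into $J_0$, on which $q_i\le\bar q$, and the sets $J_l$ for $l\ge1$, on which $2^{l-1}\bar q<q_i\le2^l\bar q$. Put $c_J=2$ on the nonempty $J_l$ and $c_J=0$ otherwise. Since $|J_l|\le2^{1-l}|I|$, the sum in property 3 is at most $2(1+\sum_{l\ge1}l^{-2})<6$.

If $y_i\ge0$, then $x_i=z_i=0$. If $i\in J_l$, then $x_i\ge2-2r_i(J_l)$ and $z_i=2r_i(J_l)$. The left side of (A.1) is therefore at most
$$-\sum_i|y_i|-6\varepsilon\sum_ip_i+2\sum_l\sum_{i\in J_l}q_ir_i(J_l).$$
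The last term is at most
$$2\varepsilon\sum_l2^l\bar q\,|J_l|\le2\varepsilon\Big(\bar q|I|+2\sum_iq_i\Big)=6\varepsilon\sum_iq_i .$$
The total is at most $-(1-6\varepsilon)\sum_i|y_i|\le0$, which contradicts (A.1). ∎

### Proof of Lemma 2

All expectations are conditional on $\mathcal X_n$. All integrands are bounded for fixed $n$, so the stochastic integrals are square-integrable martingales. Equation (2.2) can be written as
$$d\omega=-Mh_t\,dt-M\,dZ .$$
For each $\theta>0$ we have $x^\theta\le C_\theta\{1+\log_2(1/x)\}^{-2}$ on $(0,1]$. Property 3 of Lemma 1 thus gives
$$\|M_Ih_t\|\le C|I|^{1/2},\qquad\mathcal E(M_I;f,h_t)\le C\eta\,n^{1/2}(|I|/n)^\theta.\tag{A.2}$$

*Moments of the weights.* Let $p=2/\theta$ and $\Phi(\omega)=\sum_i\omega_i^p$. The drift of $\Phi(\omega(t))$ is
$$p\sum_i\omega_i^{p-1}\{M\lambda_t(g_n)\}_i+\sum_j\lambda_t(g_0(W_j))\sum_i\{(\omega_i-M_{ij})^p-\omega_i^p\}.$$
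Since $|M_{ij}|\le\omega_i$, Taylor's formula bounds this by
$$-p\sum_i\omega_i^{p-1}(Mh_t)_i+C\sum_i\omega_i^{p-2}\sum_jM_{ij}^2 .$$
The second term is at most $C\Phi$ by (3.2). The vector $M_{I(s)}h_t$ is supported on $I(s)$, where $\omega_i\le2s$. By Cauchy–Schwarz and (A.2), the first term is at most
$$C\int_0^\infty s^{p-1}|I(s)|\,ds=C\sum_i\int_{\omega_i/2}^{\omega_i}s^{p-1}\,ds\le C\Phi .$$
Gronwall's inequality gives $\sup_tE\Phi(\omega(t))\le Cn$. In particular, $\sup_tE\|\omega(t)\|^2\le Cn$.

*Imbalance.* Since $|I(s)|\le\min(n,\Phi s^{-p})$ and $p\theta=2$,
$$\int_0^\infty(|I(s)|/n)^\theta\,ds\le1+(\Phi/n)^\theta .$$
Combining this with (A.2) and $2\theta\le1$ gives
$$\sup_tE\,\mathcal E(M;f,h_t)^2\le C\eta^2n.\tag{A.3}$$
The martingale in (2.3) has second moment at most $\delta^{-1}\int_0^1E\|M^\top f\|^2dt$. So (A.3) bounds both terms of (2.3), which proves the first assertion.

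*Convergence of the weights.* Put
$$\omega_i^0(t)=\frac{1\{T_i>t\}}{1-t\{1-g_0(W_i)\}}.$$
Then $d\omega_i^0=-\omega_i^0(t-)\,dZ_i$ and $\omega_i^0(1)=A_i/g_0(W_i)$. Let $\Delta=\omega-\omega^0$, and let $M^\circ$ be the off-diagonal part of $M$. We have
$$\Delta(t)=-\int_0^tMh_s\,ds-\int_0^t\{\operatorname{diag}\Delta(s-)+M^\circ\}\,dZ(s).$$
By (3.2), $\|M^\circ\|_F^2\le36\varepsilon_n^2\|\omega\|^2$. The martingale isometry and (A.3) now give
$$E\|\Delta(t)\|^2\le C(\eta^2+\varepsilon_n^2)n+\frac2\delta\int_0^tE\|\Delta(s)\|^2ds .$$
Gronwall's inequality proves the second assertion. ∎

### Proof of Theorem 1

The smallest $L$ and $\eta$ for which Lemma 2 applies are $\mathcal X_n$-measurable. By conditions 2 and 3, they are $O_P(1)$ and $o_P(1)$, respectively. Conditional Markov inequalities show that $f^\top(\omega-\mathbf 1)$ and $\|\Delta(1)\|$ are both $o_P(n^{1/2})$. In particular, $n^{-1}\sum_i\omega_i\to1$ in probability.

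Since $f^\top\mathbf 1=0$, whenever some unit is treated we have
$$\psi_n^*=P_nQ_0+\frac{\sum_i\omega_i\{Y_i-Q_0(W_i)\}+f^\top(\omega-\mathbf 1)}{\sum_i\omega_i}.$$
The weights do not use the outcomes, and $\Delta_i(1)=0$ when $A_i=0$. Given $\mathcal X_n$ and the departure times, $\sum_i\Delta_i(1)\{Y_i-Q_0(W_i)\}$ therefore has mean zero and variance at most $\|\Delta(1)\|^2$. The numerator thus equals
$$\sum_i\frac{A_i}{g_0(W_i)}\{Y_i-Q_0(W_i)\}+o_P(n^{1/2}),$$
and its leading term is $O_P(n^{1/2})$. The expansion follows. All bounds depend only on $\delta,\theta,L,\eta$ and $\varepsilon_n$, which gives uniformity. ∎

### Proof of Corollary 1

The functions $\lambda_t(g_0)$ have bounded $\alpha$-Hölder norm, uniformly in $t$. By Jackson's theorem they lie within uniform distance $CN^{-\alpha}$ of the polynomials of degree less than $N$ in each coordinate. Moreover, the series $\lambda_t(g_n)=\sum_{l\ge1}t^{l-1}(1-g_n)^l$ converges geometrically. Hence $h_t$ lies within uniform distance $C(k+1)^{-\alpha/d}$ of $V_k$. With $m=|J|$, this gives
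$$\|B_Jh_t\|\le C(\log n)^{2s}m^{1/2-s}\qquad(0\le s\le\alpha/d).\tag{A.4}$$
The case $s=0$ is condition 2.

Put $\rho=n^{-1/2}\|f\|$, so that $\rho=O_P(\|Q_n-Q_0\|_2)$. Since $B_J$ is an orthogonal projection and $|f_i|\le2$,
$$\|B_Jf\|\le\min(\rho n^{1/2},2m^{1/2})\le(2\rho n)^{1/2}(m/n)^{1/4}.\tag{A.5}$$
By (A.5), and by (A.4) with $s=\min(\alpha/d,1/4)$, both linear terms satisfy condition 3 for every $\theta\le1/4$. It remains to bound $|f^\top B_Jh_t|\le\|B_Jf\|\,\|B_Jh_t\|$.

Under (a), use $|h_t|\le\delta^{-2}|g_n-g_0|$ and Hölder's inequality. They give the bound
$$\delta^{-2}n\rho\,(P_n|g_n-g_0|^r)^{1/r}(m/n)^{1/2-1/r}.$$

Under (b), use (A.4) with $s=\min(\alpha/d,3/4)$, together with (A.5). They give the bounds
$$\begin{aligned}
&C\rho\,n^{1-s}(\log n)(m/n)^{1/2-s}&&\text{if }s<1/2,\\
&C(\rho n)^{1/2}(\log n)(m/n)^{1/4}&&\text{if }s=1/2,\\
&Cn^{1-s}(\log n)^2(m/n)^{1/4}&&\text{if }s>1/2 .
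\end{aligned}$$
In every case condition 3 holds for some $\theta>0$. ∎

### Proof of Lemma 3

*Part 1.* For $s\in[-1,1]$, let $E_s$ denote expectation under the Gaussian law with the given marginal covariances and cross-covariance $s\Gamma$. Its covariance matrix is a convex combination of those of $(\xi,\zeta)$ and $(\xi,-\zeta)$, so this law exists. Let $\mathcal L(\xi,\zeta)$ be the likelihood of the labelled sample. Since the $\chi_j$ are odd, $E_{\pm1}\mathcal L$ is the probability mass function of $\bar P_\pm$.

Gaussian interpolation gives
$$\frac d{ds}E_s\mathcal L=\sum_{j,k}\Gamma_{jk}\,E_s\frac{\partial^2\mathcal L}{\partial\zeta_j\,\partial\xi_k}=E_s(\mathcal LS),\qquad S=\sum_{i,l}\Gamma_{X_iX_l}\,y_iz_l .$$
Here $y_i$ is the score of the $i$th outcome with respect to $\zeta_{X_i}$, and $z_l$ is the score of the $l$th treatment with respect to $\xi_{X_l}$. The second equality holds because $\mathcal L$ is a function of $\xi$ times a function of $\zeta$.

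Both scores are bounded by 4. Under $P^m_{a,b}$, the $y_i$ are independent and centered given the labels and treatments. The $z_l$ are independent and centered given the labels. Thus
$$ES^2\le16\sum_iE\Big(\sum_l\Gamma_{X_iX_l}z_l\Big)^2\le256\sum_{i,l}E\,\Gamma_{X_iX_l}^2\le512\|\Gamma\|_F^2 .$$
In the last sum, the terms with $i\ne l$ and those with $i=l$ each contribute at most $\|\Gamma\|_F^2$. Summing over samples and integrating over $s$ gives $\mathrm{TV}(\bar P_+,\bar P_-)\le512^{1/2}\|\Gamma\|_F\le23\|\Gamma\|_F$.

*Part 2.* Suppose that $\psi_m$ attains efficiency, and consider the statistic
$$S_m=m^{1/2}\big[\psi_m-\tfrac12-P_m\{2A(Y-\tfrac12)\}\big].$$
Uniformly over admissible $(a,b)$ and both signs, $S_m=m^{1/2}P_m\Theta+o_P(1)$, where
$$\Theta=A(Y-Q)(1/g-2)+(Q-\tfrac12)(1-2A).$$
Under $P_{a,\pm b}$, the variable $\Theta$ has mean $\mp2a^\top b/m$ and variance at most $C(\|a\|^2+\|b\|^2)/m$. Therefore $\bar P_+(S_m<0)\ge7/8-o(1)$, whereas $\bar P_-(S_m<0)\le1/8+o(1)$. This contradicts $\mathrm{TV}(\bar P_+,\bar P_-)\le1/2$. ∎

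### Proof of Theorem 2

*Part 1.* In $\mathcal M$ we have $g_0\ge1/(1+\Lambda)$, $\|h_t\|_{\mathbb G}\le\Lambda$ and $\|f\|_{\mathbb F}\le2\Lambda$. Put
$$\varepsilon_n=n^{-1}+\sup_{m\ge n^{1/8}}\kappa_m(1).$$
This tends to zero, so it is eventually at most $1/12$.

For $|J|\ge n^{1/8}$, let $K_J$ be the first rational matrix, in a fixed enumeration, for which the expression in braces defining $\kappa_{|J|}(1)$ is below $\varepsilon_n|J|^{1/2}$ at $(W_i)_{i\in J}$. This choice is measurable by the separability assumption. It gives (3.1) and
$$\mathcal E(B_J;f,h_t)\le2\Lambda^2\varepsilon_n|J|^{1/2}.$$

For smaller $J$, take $K_J=0$. Then $\|B_Jh_t\|\le\Lambda|J|^{1/2}$ and $\mathcal E(B_J;f,h_t)\le Cn^{1/8}$, whereas $n^{1/2}(|J|/n)^{1/4}\ge n^{1/4}$. Theorem 1 therefore applies uniformly over $\mathcal M$ with $\theta=1/4$.

*Part 2.* Suppose that $\kappa_m(1/\tau_m)>\eta>0$ along a subsequence, and fix points $w$ at which the infimum over $K$ exceeds $\eta$. We construct random vectors satisfying Lemma 3(2).

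*Step 1: duality.* Let $\mathcal C$ be the convex hull of the matrices
$$fh^\top+uh^\top+fv^\top,\qquad\|f\|_w,\|h\|_w\le1/\tau_m,\quad\|u\|,\|v\|\le1,$$
with $f$ and $h$ in the restrictions of $\mathbb F$ and $\mathbb G$. This set is compact. The supremum of $\mathcal E(B;f,h)$ over these $f,h$ equals $\max_{R\in\mathcal C}\operatorname{tr}(B^\top R)$. By the minimax theorem,
$$\eta\,m^{1/2}<\max_{R\in\mathcal C}\inf_K\{\|K\|_F+\operatorname{tr}R-\operatorname{tr}(K^\top R)\}=\max\{\operatorname{tr}R:R\in\mathcal C,\ \|R\|_F\le1\}.$$

Write a maximizer as a finite convex combination with weights $p_k$, and define
$$(F,H,U,V)=\sum_kp_k^{1/2}\gamma_k\,(f_k,h_k,u_k,v_k),\qquad\zeta=F+U,\qquad\xi=H+V .$$
By the definition of $\tau_m$,
$$E\|F\|_w^2\le1,\quad E\|H\|_w^2\le1,\quad E\|U\|^2\le1,\quad E\|V\|^2\le1.\tag{A.6}$$
The cross-covariance is $\Gamma=E\zeta\xi^\top=R+\sum_kp_ku_kv_k^\top$. It satisfies $\|\Gamma\|_F\le2$ and $\operatorname{tr}\Gamma\ge\eta\,m^{1/2}-1$.

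*Step 2: removing the leading directions.* Let $k=\lfloor\eta^2m/64\rfloor$, and let $\Pi$ project onto $k$ leading eigenvectors of $\operatorname{Cov}(\zeta)$. From each of $F,H,U,V$, subtract its conditional expectation given $\Pi\zeta$.

The subtracted part is centered and independent of what remains. Hence (A.6) persists by Jensen's inequality, and covariance matrices can only decrease. The new $\zeta$ is $(\mathrm{Id}-\Pi)\zeta$, and the new $\Gamma$ is $(\mathrm{Id}-\Pi)\Gamma$. So $\|\Gamma\|_F$ does not increase, and $\operatorname{tr}\Gamma$ falls by at most $2k^{1/2}\le\eta\,m^{1/2}/4$. The new $\operatorname{Cov}(\zeta)$ has operator norm at most $(2m+2)/(k+1)=O(1)$.

We claim that its trace is $o(m)$. For the original $F$, (A.6) gives $E\max_j|F_j|\le1$. Sudakov's minoration [Ledoux and Talagrand, 1991] then states that $\{1,\dots,m\}$ is covered by at most $\exp(C/r^2)$ balls of radius $r$ in the metric $\{E(F_i-F_j)^2\}^{1/2}$. Take $r^2=C/\log k$ to obtain a partition into at most $k$ cells. Let $\mathcal V$ be the space of vectors that are constant on each cell. By the optimality of principal components,
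$$E\|(\mathrm{Id}-\Pi)\zeta\|^2\le E\operatorname{dist}(\zeta,\mathcal V)^2\le2mr^2+2=o(m).$$

Now apply the same operation to the leading eigenvectors of the new $\operatorname{Cov}(\xi)$. This multiplies $\Gamma$ on the right by a projection. The resulting vectors satisfy (A.6), together with
$$\|\Gamma\|_F\le2,\qquad\operatorname{tr}\Gamma\ge\tfrac12\eta\,m^{1/2}-1,\qquad E\|\zeta\|^2+E\|\xi\|^2=o(m),\qquad\|\operatorname{Cov}(\zeta)\|_{\rm op}=O(1).$$
By the formula for Gaussian fourth moments,
$$\operatorname{Var}(\zeta^\top\xi)=\operatorname{tr}\{\operatorname{Cov}(\zeta)\operatorname{Cov}(\xi)\}+\operatorname{tr}(\Gamma^2)=o(m).$$
Since $\|U\|$ and $\|V\|$ are $O_P(1)$, it follows that
$$\|F\|^2+\|H\|^2=o_P(m),\qquad P(F^\top H\ge\eta\,m^{1/2}/4)\to1.\tag{A.7}$$

*Step 3: the two mixtures.* Fix an odd, smooth, 1-Lipschitz function $\phi$ with bounded derivatives such that $|\phi|\le1/4$ and $\phi(x)=x$ for $|x|\le1/8$. For a small constant $c>0$, set $a=\phi(cH)$ and $b=\phi(cF)$, coordinatewise.

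Replace $(a,b)$ by $(\phi(c\xi),\phi(c\zeta))$. The Kullback–Leibler divergence between the old and new product laws is at most $Cc^2(\|U\|^2+\|V\|^2)$. By Pinsker's inequality, (A.6) and Lemma 3(1), the original mixtures therefore satisfy
$$\mathrm{TV}(\bar P_+,\bar P_-)\le Cc+46c^2 .$$

Since $\mathbb G$ is a complete algebra, we may expand
$$\lambda_t(\tfrac12+v)=\frac{\tfrac12-v}{1-t/2+tv}$$
in a Neumann series in $v$, uniformly in $t$. Its value at $v=0$ is a constant that is at most one. Hence there is $\rho_0\in(0,1/8]$ such that
$$\|v\|_{\mathbb G}\le\rho_0\quad\Longrightarrow\quad\sup_t\|\lambda_t(\tfrac12+v)\|_{\mathbb G}\le2.\tag{A.8}$$

By (A.6), both $c\|H\|_w$ and $c\|F\|_w$ are below $\rho_0$ with probability at least $1-2c^2/\rho_0^2$. On that event, $(a,b)=(cH,cF)$ and this pair is admissible. For small fixed $c$, (A.7) supplies the remaining hypotheses of Lemma 3(2). So efficiency is not attainable, which proves part 2.

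The last assertion of the theorem follows from $\kappa_m(1)\le\tau_m^2\,\kappa_m(1/\tau_m)$. ∎

### Proof of Theorem 3

Both spaces are algebras. By total boundedness, their unit balls are separable in the supremum norm. The assumptions of Section 5.1 therefore hold.

*Sufficiency.* Fix $k$ and take $m\ge k$ points. Let $\mathcal N_i$ consist of $k$ indices nearest to $w_i$ in $d_g$, with $i$ itself allowed. Let $\alpha_i$ be the largest distance from $w_i$ to these points.

Scan the indices in increasing order of $\alpha_i$. If $\mathcal N_i$ is disjoint from $\mathcal N_c$ for every earlier center $c$, make $i$ a center and assign it to itself. Otherwise assign $i$ to an earlier center $c$ with $\mathcal N_c\cap\mathcal N_i\ne\emptyset$. In both cases $\alpha_c\le\alpha_i$ and $d_g(w_i,w_c)\le2\alpha_i$.

For each center $c$, cut its assigned indices, in scanning order, into consecutive groups of size $k$. The last group may be smaller. Members of the first group have donor set $\mathcal N_c$. Members of each later group have the preceding group as their donor set. Each $i$ then has $k$ donors, all within distance $4\alpha_i$, and each index is a donor at most $2k$ times.

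Let $S_g$ be the matrix that averages over donors. Its row sums are one and its column sums are at most two. Thus, for $\|h\|_{\mathbb G}\le1$,
$$\|S_g\|_{\rm op}\le\sqrt2,\qquad\|S_g\|_F=(m/k)^{1/2},\qquad|h_i-(S_gh)_i|\le4\alpha_i .$$
Define $\beta_i$ and $S_Q$ in the same way from $d_Q$. Set $\mathrm{Id}-K=(\mathrm{Id}-S_Q)^\top(\mathrm{Id}-S_g)$. On the two unit balls,
$$\|K\|_F\le4(m/k)^{1/2},\qquad\mathcal E(\mathrm{Id}-K;f,h)\le16\sum_i\alpha_i\beta_i+10(\|\alpha\|+\|\beta\|).$$

If $\mathcal W$ is covered by $N$ sets of $d_g$-diameter at most $r$, then at most $kN$ indices have $\alpha_i>r$. Hence $\|\alpha\|=o(m^{1/2})$ uniformly over configurations. The same holds for $\beta$.

Next consider the $l$ indices with the largest products $\alpha_i\beta_i$. Join two of them, $i$ and $j$, if $d_g(w_i,w_j)<\alpha_i$ or $d_Q(w_i,w_j)<\beta_i$, or if the same holds with $i$ and $j$ exchanged. This graph has at most $2kl$ edges. By Turán's theorem it has an independent set of size at least $l/(4k+1)\ge l/(5k)$. Within that set, the two nearest-neighbour distances of $w_i$ are at least $\alpha_i$ and $\beta_i$.

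The sequence $\pi_j$ is nonincreasing, so the $l$th largest product is at most $\pi_{\lceil l/(5k)\rceil}$. If $\pi_j=o(j^{-1/2})$, then
$$\sum_i\alpha_i\beta_i\le5k\sum_{j\le m}\pi_j=o(m^{1/2}).$$
Thus $\limsup_m\kappa_m(1)\le4k^{-1/2}$ for every $k$, and Theorem 2(1) applies.

*Necessity.* Suppose that $\pi_m>\eta\,m^{-1/2}$ along a subsequence. We may assume $\eta\le1/46$. Choose points whose nearest-neighbour distances, $\alpha_i$ in $d_g$ and $\beta_i$ in $d_Q$, satisfy $\alpha_i\beta_i>\eta\,m^{-1/2}$ for all $i$. Decrease each $\beta_i$ until equality holds. With $\phi$ and $\rho_0$ as in the preceding proof, put
$$a_i=\rho_0\alpha_i\phi(\gamma_i),\qquad b_i=\beta_i\phi(\gamma_i).$$

Apply Lemma 3(1) with $\xi_i=\alpha_i\gamma_i$ and $\zeta_i=\beta_i\gamma_i$. Here $\Gamma=\eta\,m^{-1/2}\mathrm{Id}$, so $\mathrm{TV}(\bar P_+,\bar P_-)\le23\eta\le1/2$.

For $i\ne j$ we have
$$|a_i-a_j|\le\tfrac12\rho_0\,d_g(w_i,w_j),\qquad |b_i-b_j|\le\tfrac12d_Q(w_i,w_j).$$
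Real Lipschitz functions extend to the whole space with the same Lipschitz constant and supremum norm. By (A.8), the pair $(a,b)$ is always admissible.

Total boundedness gives $\|a\|^2+\|b\|^2=o(m)$. By the law of large numbers, $m^{-1/2}a^\top b$ converges in probability to $\rho_0\eta\,E\phi(\gamma_1)^2>0$. Lemma 3(2) shows that efficiency is not attainable. ∎
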